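# The gap between the local and the global convex envelopes of the minimal partition problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare the convex envelope of the perimeter of a partition into $k\ge3$ sets with the local convex envelope of Chambolle, Cremers and Pock. In every bounded open subset of $\mathbb R^d$, $d\ge2$, the supremum of their ratio lies between $2-(2/3)^{k-2}$ and $2-12^{-k}$, and it equals $4/3$ for three labels. The lower bound comes from laminates which reproduce any series-parallel network inside the domain. We also show that the ratio is at most $2(k-1)/k$ when every phase has density at least $(k-3)/(k(k-1))$. This constant is optimal in each domain and, for $d\ge3$ and $k\ge4$, no smaller threshold is valid for all domains. For general surface tensions, the worst ratio is of order $\log k$ in every domain.

## 1 Introduction

### 1.1 Contribution

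Chambolle, Cremers and Pock [6] proposed to compute minimal partitions of a set $\Omega\subset\mathbb R^d$ into $k$ phases by minimizing a *local* convex envelope $J$ of the interfacial energy $\mathcal J$. The true convex envelope $\mathcal J^{**}$ would give the exact minimum for every data term, but no usable formula is known for it. This paper estimates the ratio $\mathcal J^{**}/J$.

The estimates of [6] bound this ratio by $k-1$, and by $2(k-1)/k$ near the uniform mixture of the phases. Lellmann, Lenzen and Schnörr [15] replaced $k-1$ with $2$, by adapting the rounding of Kleinberg and Tardos [12]. The lower bounds we know of concern the discrete problem. They are $2-2/k$ for the Potts model on a complete graph [12, 2], which is sharp for three labels [8], and order $\log k$ for general interactions on general graphs [11].

These examples do not carry over directly to a square or a cube. There, regions cannot be connected at will, all their contacts must be paid for, and $J$ is tighter than the total variation relaxation: for instance, it recovers the triple junction. In the continuous setting, [6] gives numerical evidence that $J\ne\mathcal J^{**}$, and strict gaps have been proved for related liftings [13, 5].

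Our main result is that, in every domain of dimension at least two, the worst ratio is exponentially close to $2$ as $k$ grows. The main tool is a construction which places an arbitrary series-parallel network in the domain, with an arbitrarily small loss in both envelopes. It also gives the order $\log k$ for general surface tensions. In addition, we find the weakest lower bound on the phases which guarantees the constant $2(k-1)/k$ in all domains.

Several ideas are borrowed. Our laminates are closed up like the dipoles of Brezis, Coron and Lieb [3]. Recursive series-parallel graphs are a classical source of lower bounds for metric embeddings [10, 14]. The upper bounds use exponential clocks [4, 2] and random trees [9, 12, 7].

### 1.2 Two envelopes for multi-label problems

Throughout, $\Omega\subset\mathbb R^d$ is a nonempty bounded open set, $d\ge2$ and $k\ge3$. Let $(f_i)_{i=1}^k$ be the canonical basis of $\mathbb R^k$ and $S$ its convex hull. We set $\mathcal S=BV(\Omega;S)$, and denote by $\mathcal S^0$ the set of $\mathbf u=(\chi_{E_1},\dots,\chi_{E_k})\in\mathcal S$.

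The surface tensions $\sigma_{i,j}$ form a metric on $\{1,\dots,k\}$. The energy is
$$\mathcal J(\mathbf u)=\sum_{i<j}\sigma_{i,j}\,\mathcal H^{d-1}(\Omega\cap\partial_*E_i\cap\partial_*E_j),\qquad \mathbf u\in\mathcal S^0,$$
extended by $+\infty$ to $L^2(\Omega;\mathbb R^k)$. Its convex, lower semicontinuous envelope is $\mathcal J^{**}$. The local envelope is defined, for $\mathbf v\in\mathcal S$, by
$$J(\mathbf v)=\int_\Omega\Psi(D\mathbf v),\qquad \Psi(\mathbf p)=\sup\Big\{\sum_i q_i\cdot p_i\ :\ q_i\in\mathbb R^d,\ |q_i-q_j|\le\sigma_{i,j}\Big\}.$$

The *minimal partition problem* is the case $\sigma_{i,j}=1$ for $i\ne j$. In this case we also consider the relaxation $\mathcal F(\mathbf v)=\frac12\sum_i\int_\Omega|Dv_i|$ of [16], and $\mathcal F\le J\le\mathcal J^{**}$ on $\mathcal S$. Proposition 3.1 of [6] states that $\mathcal J^{**}\le(k-1)\mathcal F$ on $\mathcal S$, and that
$$\mathcal J^{**}(\mathbf v)\le 2\,\frac{k-1}{k}\,\mathcal F(\mathbf v)\tag{1}$$
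if $(k-2)/(k(k-1))\le v_i\le2/k$ a.e., for all $i$.

The ratio of the two envelopes has a direct meaning for the optimization problem. By the definition of the biconjugate, $\mathcal J^{**}(\mathbf v)>\gamma J(\mathbf v)$ holds exactly when there is a field $\mathbf g\in L^2(\Omega;\mathbb R^k)$ with
$$\inf_{\mathbf u\in\mathcal S^0}\Big(\mathcal J(\mathbf u)+\int_\Omega\mathbf g\cdot\mathbf u\Big)>\gamma J(\mathbf v)+\int_\Omega\mathbf g\cdot\mathbf v .$$
Suprema of ratios are always taken over those $\mathbf v\in\mathcal S$ for which $D\mathbf v\ne0$.

### 1.3 Outline

Section 2 gives one criterion for bounding $\mathcal J^{**}$ from above and one for bounding it from below. Section 3 contains the main estimate (Theorem 3.1) and the construction of the laminates (Proposition 3.2). Section 4 determines the range of (1) (Theorem 4.1), and Section 5 treats general tensions (Theorem 5.1). An appendix builds the domains needed in Section 4.

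Two questions are left open. We do not find the exact worst ratio for $k\ge4$. Also, the optimality of the threshold in Theorem 4.1 is shown only for specially chosen domains, in dimension $d\ge3$.

## 2 Preliminaries

### 2.1 Directional variations

We refer to [1] for functions with bounded variation. For $z\in\mathbb R^k$ with $\sum_iz_i=0$, let
$$\|z\|=\max\{\varphi\cdot z\ :\ \varphi\in\mathbb R^k,\ |\varphi_i-\varphi_j|\le\sigma_{i,j}\}.$$
By linear programming duality, this is the largest seminorm such that $\|f_i-f_j\|\le\sigma_{i,j}$, and in fact $\|f_i-f_j\|=\sigma_{i,j}$. For minimal partitions, $\|z\|=\frac12\sum_i|z_i|$.

Let $\mu$ be the rotation invariant measure on $\mathbb S^{d-1}$ such that $\int|\nu\cdot\xi|\,d\mu(\xi)=1$ for unit vectors $\nu$. If $\sum_ip_i=0$ and $|\nu|=1$, then
$$\Psi(z\otimes\nu)=\|z\|,\qquad\|\mathbf p\nu\|\le\Psi(\mathbf p),\qquad\int\|\mathbf p\xi\|\,d\mu(\xi)\le\Psi(\mathbf p).\tag{2}$$
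The first two relations follow by taking $q_i=\varphi_i\nu$ or $\varphi_i=q_i\cdot\nu$. For the third, choose measurably a vector $\varphi(\xi)$ which is optimal for $\mathbf p\xi$, and take $q_i=\int\varphi_i(\xi)\,\xi\,d\mu(\xi)$. In particular, $J=\mathcal J$ on $\mathcal S^0$.

For a measurable $\mathbf u:\Omega\to S$, let $V_\xi(\mathbf u)=\int_\Omega\|D_\xi\mathbf u\|\in[0,+\infty]$ and $V=\int V_\xi\,d\mu(\xi)$. Let $\Omega_h$ be the set of points of $\Omega$ at distance more than $h$ from $\partial\Omega$. It is standard that
$$V_\xi(\mathbf u)=\lim_{h\to0^+}\frac1h\int_{\Omega_h}\|\mathbf u(\cdot+h\xi)-\mathbf u\|.\tag{3}$$
By (2), $V\le J$ on $\mathcal S$. For minimal partitions, $V=\mathcal F$ on $\mathcal S$. If $\mathbf u$ takes its values in $\{f_1,\dots,f_k\}$, then $V(\mathbf u)=\mathcal J(\mathbf u)$, both sides being infinite when $\mathbf u\notin BV$.

### 2.2 Roundings

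A *rounding* of a closed set $C\subset S$ with *factor* $\gamma$ is a jointly measurable family of random labels $(X_a)_{a\in C}$ such that
$$\mathbb P(X_a=i)=a_i,\qquad\mathbb E\,\sigma_{X_a,X_b}\le\gamma\|a-b\|\qquad(a,b\in C).$$
The next lemma is a version of the approximate co-area formula of [15].

**Lemma 2.1.** *If $C$ has a rounding with factor $\gamma$, then $\mathcal J^{**}(\mathbf v)\le\gamma V(\mathbf v)$ for all $\mathbf v\in\mathcal S$ with values in $C$.*

*Proof.* The random function $\mathbf u=f_{X_{\mathbf v(\cdot)}}$ has expectation $\mathbf v$. Jensen's inequality gives $\mathcal J^{**}(\mathbf v)\le\mathbb E\,\mathcal J(\mathbf u)=\mathbb E\,V(\mathbf u)$. By (3) and Fatou's lemma, $\mathbb E\,V_\xi(\mathbf u)\le\gamma V_\xi(\mathbf v)$ for each $\xi$. We integrate in $\xi$. □

We recall the *exponential clocks* [4, 2]. Let $\theta_1,\dots,\theta_n$ be independent exponential variables with mean one. For $a\in\mathbb R^n_+\setminus\{0\}$, let $X_a$ be the first index which minimizes $\theta_i/a_i$. Then $\mathbb P(X_a=i)=a_i/|a|_1$, and
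$$|b|_1\,\mathbb P(X_a\ne X_b)\le\sum_j\Big(1-\frac{a_j}{|a|_1}\Big)|b_j-a_j|.\tag{4}$$

To check this, assume first that $|a|_1=|b|_1=1$, and let $\Delta_i=\sum_j(a_ib_j-a_jb_i)^+\ge a_i-b_i$. If $a_ib_i>0$, then
$$\mathbb P(X_a=X_b=i)=\Big(\sum_j\max\Big\{\frac{a_j}{a_i},\frac{b_j}{b_i}\Big\}\Big)^{-1}=\frac{a_ib_i}{b_i+\Delta_i}.$$
Hence $\mathbb P(X_a=i\ne X_b)\le\Delta_i$, which also holds if $a_ib_i=0$. Summing in $i$ and using homogeneity, we get in general
$$|a|_1|b|_1\,\mathbb P(X_a\ne X_b)\le\sum_{i<j}|a_i(b_j-a_j)-a_j(b_i-a_i)|,$$
and (4) follows from the triangle inequality.

### 2.3 Networks

A *network* $G$ is a finite oriented multigraph, with a weight $w_e>0$ on each edge and a point $a^x\in S$ at each vertex. A random labeling $X$ of the vertices is *admissible* if $X(x)$ has law $a^x$ for each $x$. We let
$$L(G)=\sum_{e=(x,x')}w_e\|a^x-a^{x'}\|,\qquad\operatorname{Opt}(G)=\min_{X\text{ admissible}}\ \mathbb E\sum_{e=(x,x')}w_e\,\sigma_{X(x),X(x')}.$$

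**Lemma 2.2.** *Let $\mathbf v\in\mathcal S$ be equal to $a^x$ on a set $Q_x\subset\Omega$ of positive measure, for each vertex $x$. Assume that there are random points $P_x$, each uniform in $Q_x$, and a number $M>0$, such that*
$$\sum_{e=(x,x')}w_e\,\mathbb E\|\mathbf u(P_x)-\mathbf u(P_{x'})\|\le M\mathcal J(\mathbf u)\qquad\text{for all }\mathbf u\in\mathcal S^0.\tag{5}$$
*Then $\operatorname{Opt}(G)\le M\mathcal J^{**}(\mathbf v)$.*

*Proof.* For $\mathbf u\in L^2(\Omega;S)$, let $H(\mathbf u)$ be the value of $\operatorname{Opt}$ when each $a^x$ is replaced with the mean of $\mathbf u$ on $Q_x$. Let $H=+\infty$ elsewhere. Being the value of a finite linear program, $H$ is convex and lower semicontinuous.

If $\mathbf u\in\mathcal S^0$, its labels at the points $P_x$ are admissible for these means, so (5) gives $H\le M\mathcal J$. Therefore $H\le M\mathcal J^{**}$, and $H(\mathbf v)=\operatorname{Opt}(G)$. □

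## 3 Minimal partitions

### 3.1 The gap between the two envelopes

**Theorem 3.1.** *Let $d\ge2$, $k\ge3$, and let $\Omega\subset\mathbb R^d$ be any nonempty bounded open set. For the minimal partition problem,*
$$2-\Big(\frac23\Big)^{k-2}\ \le\ \sup_{\mathbf v}\frac{\mathcal J^{**}(\mathbf v)}{J(\mathbf v)}\ \le\ \sup_{\mathbf v}\frac{\mathcal J^{**}(\mathbf v)}{\mathcal F(\mathbf v)}\ \le\ 2-12^{-k}.\tag{6}$$
*For $k=3$, both suprema are equal to $4/3$.*

The lower bound is $14/9$ for four labels and exceeds $1.96$ for ten. It is larger than $2(k-1)/k$ for every $k\ge4$. By [6, Prop. 3.3], it holds for all the local convex relaxations considered there, since $J$ is the largest of them.

The middle inequality in (6) follows from $\mathcal F\le J$. The first is proved in Sections 3.2 and 3.3, and the last in Section 3.4. The upper bound $4/3$ is the case $k=3$ of Theorem 4.1(i).

### 3.2 Series-parallel networks inside a domain

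We call a network *series-parallel* if its weighted graph is obtained from one vertex $o$, carrying a loop of weight $1$, by finitely many operations of two kinds:

- *subdivision*: an edge $(x,x')$ is replaced with $(x,x'')$ and $(x'',x')$, where $x''$ is a new vertex, and both edges keep the old weight;
- *doubling*: an edge is replaced with two parallel copies, each with half the weight.

The points $a^x$ are arbitrary. The following result holds for any metric $\sigma$.

**Proposition 3.2.** *Let $G$ be series-parallel with $L(G)>0$, and let $\gamma<\operatorname{Opt}(G)/L(G)$. In every nonempty bounded open set $\Omega\subset\mathbb R^d$, $d\ge2$, there is a piecewise constant $\mathbf v\in\mathcal S$, with values among the $a^x$, such that $J(\mathbf v)>0$ and $\mathcal J^{**}(\mathbf v)>\gamma J(\mathbf v)$.*

Each vertex will be a thin layer, and each edge a horizontal interface with area $w_e$. An edge is doubled by splitting its interface at a scale much finer than the thickness of the adjacent layers. A partition with bounded energy then cannot treat the two copies differently inside these layers.

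*Proof.* Both envelopes scale in the same way under dilations, so we may assume that $[-3,3]^d\subset\Omega$. We first let $d=2$, with coordinates $(y,z)$.

For $y\in(0,1)$, let $R_y$ be the boundary of $[-y,y]\times[-1-y,1+y]$, oriented counterclockwise. It meets the strip $(0,1)\times(-1,1)$ along $\{y\}\times(-1,1)$, which it runs through upwards. For a smooth $\mathbf u:[-2,2]^2\to S$, let $\mathcal E(\mathbf u)=\int_{(-2,2)^2}\Psi(\nabla\mathbf u)$. The curves $R_y$ are level lines of the $1$-Lipschitz function $\max\{|y|,|z|-1\}$. By the co-area formula and (2), the tangential derivatives satisfy
$$\int_0^1\int_{R_y}\|\partial_{\rm tan}\mathbf u\|\,d\mathcal H^1\,dy\le\mathcal E(\mathbf u).\tag{7}$$

**Step 1: realizations.** Consider a piecewise constant $\mathbf v\in\mathcal S$ with values among the $a^x$, together with subsets
$$Q_x=B_x\times I_x,\qquad\Sigma_e=B_e\times\{z_e\}$$
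of the strip, indexed by the vertices and the edges. Here $I_x$ is a nonempty open interval, $B_x$ and $B_e$ are nonempty finite unions of open intervals with rational endpoints, and $|B_e|=w_e$. We call these data an *$\varepsilon$-realization* of $G$ if the following four conditions hold.

(a) We have $\mathbf v=a^x$ on $Q_x$. For small $\tau>0$, the sets $Q_x$ and $B_e\times(z_e-\tau,z_e+\tau)$ are pairwise disjoint. If $e=(x,x')$, then $\mathbf v=a^x$ on the lower half of the latter set and $\mathbf v=a^{x'}$ on its upper half.

(b) For a.e. $y$, the curve $R_y$ meets sets $Q_x$ and sets $\Sigma_e$ alternately. When it meets $\Sigma_e$, with $e=(x,x')$, it comes from $Q_x$ and goes on to $Q_{x'}$.

(c) $J(\mathbf v)\le L(G)+\varepsilon$.

(d) There are random variables $Y_x,Y_e,Z_x$, uniform in $B_x,B_e,I_x$ respectively, the family of the $Z$'s being independent of the family of the $Y$'s, such that
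$$\mathbb E\|\mathbf u(Y_e,Z_x)-\mathbf u(Y_x,Z_x)\|\le\varepsilon\,\mathcal E(\mathbf u)$$
whenever $x$ is an endpoint of $e$ and $\mathbf u$ is smooth.

We prove, by induction on the number of operations, that $G$ has an $\varepsilon$-realization for every $\varepsilon>0$. For the loop, take $\mathbf v\equiv a^o$, $B_o=B_e=(0,1)$, $I_o=(1/2,1)$, $z_e=0$ and $Y_e=Y_o$. For the inductive step, start from an $\varepsilon/2$-realization of the network before the last operation, and let $e=(x,x')$ be the edge on which this operation acts.

*Subdivision.* For a small $\tau$, redefine $\mathbf v=a^{x''}$ on $B_e\times(z_e-2\tau,z_e+2\tau)$, and let $Q_{x''}=B_e\times(z_e-\tau,z_e+\tau)$. The edges $(x,x'')$ and $(x'',x')$ receive the base $B_e$ and the heights $z_e-2\tau$ and $z_e+2\tau$. The three new variables $Y$ are all taken equal to $Y_e$, and $Z_{x''}$ is drawn independently.

Conditions (a), (b) and (d) are preserved. The energy of the horizontal jumps changes by
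$$w_e\big(\|a^x-a^{x''}\|+\|a^{x''}-a^{x'}\|-\|a^x-a^{x'}\|\big),$$
exactly as $L$ does. The only other changes in the jumps occur on vertical segments of total length $O(\tau)$. Hence (c) holds if $\tau$ is small.

*Doubling.* We leave $\mathbf v$ unchanged. Cut $B_e$, up to finitely many points, into intervals of a common small length $\ell$. The two copies $e',e''$ receive the height $z_e$. Their bases are the union of the left halves and the union of the right halves of these intervals. Given $Y_e$, draw $Y_{e'}$ and $Y_{e''}$ uniformly in the two halves of the interval which contains $Y_e$, independently of the $Z$'s.

Conditions (a), (b) and (c) are preserved. Each interval contains $Y_e$ with probability $\ell/w_e$, so
$$\mathbb E\|\mathbf u(Y_{e'},Z_x)-\mathbf u(Y_e,Z_x)\|\le\frac{\ell}{w_e|I_x|}\int_{B_e\times I_x}\|\partial_y\mathbf u\|\le\frac{\ell}{w_e|I_x|}\,\mathcal E(\mathbf u).$$
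The same holds for $e''$ and for $x'$. Hence (d) holds if $\ell$ is small.

**Step 2: the estimate.** Take an $\varepsilon$-realization, and fix the values of the $Z_x$. By (b), for a.e. $y$, the arcs of $R_y$ from $(y,Z_x)$ to $(y,Z_{x'})$, where $e=(x,x')$ ranges over the edges with $y\in B_e$, do not overlap. We integrate in $y$, use (7) and $|B_e|=w_e$, and average over the $Z_x$. This gives
$$\sum_{e=(x,x')}w_e\,\mathbb E\|\mathbf u(Y_e,Z_x)-\mathbf u(Y_e,Z_{x'})\|\le\mathcal E(\mathbf u).$$
Let $P_x=(Y_x,Z_x)$ and $M=1+2\varepsilon\sum_ew_e$. By (d), the left-hand side of (5) is at most $M\mathcal E(\mathbf u)$ for smooth $\mathbf u$.

If $\mathbf u\in\mathcal S^0$, its mollifications $\mathbf u_n$ converge to $\mathbf u$ in $L^1((-2,2)^2)$, and $\mathcal E(\mathbf u_n)\le J(\mathbf u)=\mathcal J(\mathbf u)$ by Jensen's inequality. Each $P_x$ has a bounded density, so we can pass to the limit and obtain (5). Now $J(\mathbf v)\ge L(G)>0$ by (a), while Lemma 2.2 and (c) give
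$$\frac{\mathcal J^{**}(\mathbf v)}{J(\mathbf v)}\ge\frac{\operatorname{Opt}(G)}{(1+2\varepsilon\sum_ew_e)(L(G)+\varepsilon)}.$$
This exceeds $\gamma$ for small $\varepsilon$.

**Step 3: higher dimensions.** If $d>2$, multiply all the sets above, including the domain of integration of $\mathcal E$, by $(0,1)^{d-2}$, and keep $\mathbf v=a^o$ elsewhere. Give all the random points the same last $d-2$ coordinates, uniform in $(0,1)^{d-2}$ and independent of the other variables. The inequalities for smooth $\mathbf u$ follow by integrating the planar ones. The lateral faces created by a subdivision still have area $O(\tau)$, so the rest of the proof is unchanged. □

### 3.3 Adding one label

We return to $\sigma_{i,j}=1$. An edge $(x,x')$ is *elementary* if $a^{x'}-a^x=t(f_q-f_p)$ for some $t>0$ and $p\ne q$. A label $i$ is *unused* if $a^x_i=0$ for all $x$. An edge is *cut* by a labeling if its ends have different labels.

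**Lemma 3.3.** *Let $G$ be a series-parallel network with elementary edges, in which the label $i$ is unused, and let $N\ge1$. There is a series-parallel network $G'$ with elementary edges, which uses only $i$ and the labels of $G$, such that*
$$L(G')=\Big(\frac32+\frac1{2N}\Big)L(G),\qquad\operatorname{Opt}(G')\ge\operatorname{Opt}(G)+L(G).$$

*Proof.* Consider an edge $(x,x')$ with weight $w$, where $a^{x'}=a^x+t(f_q-f_p)$, and let $h=t/N$. Subdivide it into a path $x,y_1,\dots,y_N,x'$. Then, for $1\le m<N$, double the edge $(y_m,y_{m+1})$ and subdivide one of the two copies by a vertex $x_m$. Set
$$a^{x_m}=a^x+mh(f_q-f_p),\qquad a^{y_m}=a^x+(m-1)h(f_q-f_p)+h(f_i-f_p).$$
These points belong to $S$, since $a^x_p\ge t$. The network $G'$ is obtained by doing this on every edge of $G$.

All the new edges are elementary, with length $h$. Their contribution to $L(G')$ is
$$2wh+(N-1)\tfrac32wh=\Big(\frac32+\frac1{2N}\Big)wt.$$

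Let $X$ be admissible for $G'$. Almost surely, none of $x$, $x'$ and the $x_m$ has the label $i$. Call *link* the part of $G'$ between two consecutive vertices of the path $x,y_1,\dots,y_N,x'$. A link costs at least $w$ if its ends have different labels. It also costs $w$ if both ends have the label $i$, because the two edges through $x_m$ are then cut.

Let $r$ be the number of the $y_m$ which have the label $i$. If $r\ge1$, at least $r+1$ links have an end with this label, so the total cost of the links is at least $w(r+1)$. If $r=0$, it is at least $w$ when $X(x)\ne X(x')$. In both cases it is at least
$$w\,r+w\,\chi_{\{X(x)\ne X(x')\}}.$$
Now $\mathbb E\,r=Nh=t$, and the restriction of $X$ to the vertices of $G$ is admissible for $G$. We take expectations and sum over the edges of $G$. □

*Proof of the lower bound in (6).* Let $\rho_n$ be the supremum of $\operatorname{Opt}/L$ over the series-parallel networks with elementary edges which use only the labels $1,\dots,n$. The loop subdivided once, with the points $f_1$ and $f_2$, shows that $\rho_2\ge1$. Letting $N\to\infty$ in Lemma 3.3, we find $\rho_{n+1}\ge\frac23(\rho_n+1)$ for $n<k$, that is,
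$$2-\rho_{n+1}\le\tfrac23(2-\rho_n).$$
Hence $\rho_k\ge2-(2/3)^{k-2}$, and we apply Proposition 3.2. □

### 3.4 The upper bound

It remains to see that the distance to $2$ is no smaller than exponential. By Lemma 2.1, it is enough to build a rounding of $S$ with factor $2-12^{-k}$. The saving in (4) is small when only small coordinates vary, so we first gather such coordinates into groups.

Let $W_n=11\cdot12^{n-k-1}$, so that $\sum_{n=2}^kW_n<1$. For $a\in S$ and $A\subset\{1,\dots,k\}$, write $a_A=\sum_{i\in A}a_i$. When $|A|\ge2$, define
$$\beta_A=\min_{j\notin A}a_j,\qquad m_A=W_{|A|}\min\{a_A,(\beta_A-a_A)^+\},\qquad\omega_A=\frac{m_A}{a_A},$$
with the conventions $\min\emptyset=+\infty$ and $0/0=0$.

We say that $A$ is *active* if $m_A>0$, that is, if $0<a_A<\beta_A$. An active set consists of the indices of the $|A|$ smallest coordinates, so there is at most one of each size. The numbers $m_i=a_i(1-\sum_{A\ni i}\omega_A)$ are therefore nonnegative, and the $m_i$ and $m_A$ together form a probability vector $m(a)$.

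Select a label or a set by applying exponential clocks to $m(a)$. If a set $A$ is selected, select a label in it by applying independent clocks to $(a_i)_{i\in A}$. The resulting label $X_a$ has law $a$. By (4), the pseudo-distance $\rho(a,b)=\mathbb P(X_a\ne X_b)$ satisfies
$$\rho(a,b)\le|m(a)-m(b)|_1+\sum_A\omega_A(b)\sum_{j\in A}\Big(1-\frac{a_j}{a_A}\Big)|b_j-a_j|,\tag{8}$$
where the sum runs over the sets which are active at both points.

Any $a,b\in S$ are joined in $S$ by segments with directions of the form $f_q-f_p$ and total length $\|a-b\|$. It is thus enough to bound the speed, for $\rho$, of a curve $t\mapsto a+t(f_q-f_p)$.

On such a segment, the $m_A$ are continuous and piecewise affine. The $m_i$ are Lipschitz, because the ratios $a_i/a_A$, $i\in A$, are constant if $a_A$ vanishes at just one endpoint. So the curve is Lipschitz for $\rho$. Outside finitely many points, the family of active sets is locally constant and all these functions are differentiable. There,
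$$\sum_i|m_i'|\le2-\sum_A\omega_A\,|A\cap\{p,q\}|+\sum_Aa_A|\omega_A'|.$$
By (8), the speed is at most
$$2+\sum_{A\text{ active}}\Big(|m_A'|+a_A|\omega_A'|-\omega_A\frac{a_{A\cap\{p,q\}}}{a_A}\Big).\tag{9}$$

Fix such a point, interior to the segment. Since (9) is symmetric in $p$ and $q$, we may relabel so that $a_1\le\dots\le a_k$ and $q<p$. Then $a_p>0$, and the active sets are among the $T_n=\{1,\dots,n\}$. Let $t_n=a_{T_n}$.

*Sets with $n\ge p$.* These contain both $p$ and $q$, so $m_A'=\omega_A'=0$ and their terms in (9) are nonpositive. Let $n\ge p$ be the first index such that $n=k$ or $a_{n+1}\ge2t_n$. Then $\omega_{T_n}=W_n$ and $t_n\le3^{n-p}t_p$. The corresponding term is at most $-W_na_p/t_n\le-W_pa_p/t_p$.

Let $l$ be the largest index $l<p$ for which $T_l$ is active, or $l=1$ if there is none, and let $r=p-l$. In both cases $t_l\le a_p$, so $t_p\le(r+1)a_p$. The term above is therefore at most $-W_p/(r+1)$.

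*Sets with $n<p$.* We have $|a_A'|\le1$ and $|\beta_A'|\le1$, and $\omega_A$ varies only where $\beta_A\le2a_A$. Hence $|m_A'|\le2W_{|A|}$ and $a_A|\omega_A'|\le3W_{|A|}$. These sets contribute at most
$$5\sum_{n\le l}W_n\le\frac5{11}\,12^{1-r}\,W_p\le\frac{10\,W_p}{11(r+1)}.$$

Since $r+1\le p$ and $p\ge2$, the speed is at most
$$2-\frac{W_p}{11p}=2-\frac{12^{p-k-1}}{p}\le2-12^{-k}.$$
This completes the proof of (6). □

## 4 Mixtures of all the phases

### 4.1 The range of the constant $2(k-1)/k$

By Theorem 3.1, the estimate (1) cannot hold on all of $\mathcal S$ when $k\ge4$. We now find the lower bound on the phases which it requires. Let
$$\delta_k=\frac{k-3}{k(k-1)}.$$

**Theorem 4.1.** *Consider the minimal partition problem, with $k\ge3$.*

*(i) In every $\Omega$, (1) holds for all $\mathbf v\in\mathcal S$ such that $v_i\ge\delta_k$ a.e., for all $i$.*

*(ii) In every $\Omega$, and for every $0\le\delta<1/k$, the supremum of $\mathcal J^{**}(\mathbf v)/J(\mathbf v)$ under the constraints $v_i\ge\delta$ is at least $2(k-1)/k$.*

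*(iii) If $k\ge4$, $d\ge3$ and $0\le\delta<\delta_k$, there exist a bounded open set $\Omega\subset\mathbb R^d$ and $\mathbf v\in\mathcal S$, with $v_i\ge\delta$ for all $i$, such that $\mathcal J^{**}(\mathbf v)>2\frac{k-1}kJ(\mathbf v)$.*

*Proof of (i).* The argument of [6] averages states with two phases. We use three. For $a\in S$ with all $a_r\ge\delta_k$, let $b_r=\frac{k-1}2(a_r-\delta_k)$, so that $b\in S$. Choose uniformly an ordered triple $(j,i,l)$ of distinct labels, and independently a uniform $s\in(0,1)$. Let $X_a=j$ if $s<b_j$, $X_a=l$ if $s>1-b_l$, and $X_a=i$ otherwise. Then
$$\mathbb P(X_a=r)=\frac{2b_r}k+\frac1k\Big(1-\frac{2(1-b_r)}{k-1}\Big)=\frac{2b_r}{k-1}+\delta_k=a_r,$$
$$\mathbb P(X_a\ne X_{a'})\le\frac2k\sum_r|b_r-b_r'|=2\,\frac{k-1}k\,\|a-a'\|.$$
We conclude with Lemma 2.1. □

*Proof of (ii).* We place on a cycle the distributions used in [2, Prop. 7]. Take a cycle with $k$ vertices and unit weights, and let $a^j=\frac{1+t}k(1,\dots,1)-tf_j$. For small $t>0$, all the coordinates are at least $\delta$, and $L=kt$.

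An admissible labeling is constant with probability at most $\sum_ja^j_j=1-(k-1)t$. Otherwise it cuts at least two edges. Hence $\operatorname{Opt}\ge2(k-1)t$, and Proposition 3.2 applies. □

### 4.2 Optimality of the threshold

*Proof of (iii).* Let $N$ be a large even integer and $h=(1-k\delta)/N$. Consider the graph whose vertices are the $n\in\mathbb Z^k$ with $n\ge0$ and $\sum_in_i=N$. (Inequalities between a vector and a number are meant coordinatewise.) Two vertices are adjacent if they differ by some $f_j-f_l$. We set $a^n_i=\delta+hn_i$, so that each edge has length $h$.

We claim that, for large $N$, no admissible labeling cuts every edge with probability at most $(2-2/k)h$. Given the claim, the minimax theorem provides nonnegative weights for which $\operatorname{Opt}>(2-2/k)L$. We discard the edges with zero weight and conclude with Proposition A.1.

Assume then that such a labeling $X$ exists. All the statements below hold almost surely.

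**Step 1: equality on small simplices.** For $b\in\mathbb Z^k$ with $b\ge1$ and $\sum_ib_i=N+1$, the vertices $b-f_1,\dots,b-f_k$ form a complete graph $K_b$. Let $Z$ be the number of its edges which are cut, and $R$ the number of $i$ such that $X(b-f_i)=i$. Then $\mathbb E R=1-(k-1)h$.

If $X$ is constant on $K_b$, then $R=1$. Otherwise $Z\ge k-1$, with equality only if all the vertices but one have the same label. Thus
$$(k-1)^2h\ \ge\ \mathbb EZ\ \ge\ (k-1)\,\mathbb P(X\text{ is not constant on }K_b)\ \ge\ (k-1)(1-\mathbb ER)=(k-1)^2h,$$
and equality holds throughout. In particular, $Z=k-1$ and $R=0$ whenever $X$ is not constant on $K_b$. In that case there are labels $j\ne i$ such that $b-f_j$ has the label $i$ and all the other vertices have the label $j$. We then say that $K_b$ has *type* $(j,i)$.

For $l\ne i$, the vertex $b-f_l$ has the label $i$ exactly when $X\equiv i$ on $K_b$, or the type is $(i,\cdot)$, or the type is $(l,i)$. The probability of this is $\delta+hb_i$, whatever $l$ is. So the type $(l,i)$ has a probability $\alpha_i$ which does not depend on $l$, and $\sum_i\alpha_i=h$.

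The edge between $b-f_j$ and $b-f_l$ is cut with probability $2h-\alpha_j-\alpha_l$. By the equality above, this is $(2-2/k)h$ for all $j\ne l$. Hence *each type has probability $h/k$.*

We also note that, for $n\ge1$,
$$X(n)=j\quad\Longrightarrow\quad X(n+f_j-f_l)=j\ \text{ for all }l,\tag{10}$$
since $R\ge1$ on $K_{n+f_j}$ forces $X$ to be constant there.

**Step 2: the types propagate.** Let $c\in\mathbb Z^k$ with $c\ge1$ and $\sum_ic_i=N-1$, and write $X_r=X(c+f_r)$. For $r\ne s$, Step 1 applied to $K_{c+f_r+f_s}$ shows that:

- if $X_r\ne X_s$, then $X_r=r$ or $X_s=s$;
- for $i\notin\{r,s\}$, the event $\{X_r=r,\ X_s=i\}$ is the type $(r,i)$;
- the event $\{X_r=r,\ X_s=s\}$ is the union of the types $(r,s)$ and $(s,r)$.

The last event has probability $2h/k$. For $l\notin\{r,s\}$, it contains by (10) the disjoint events $\{X_r=r,\ X_l=s\}$ and $\{X_s=s,\ X_l=r\}$, each of which has probability $h/k$. Therefore
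$$X_r=r,\ X_s=s\quad\Longrightarrow\quad X_l\in\{r,s\}.\tag{11}$$

Let $i,j,l,l'$ be distinct, and assume that $K_{c+f_j+f_l}$ has type $(j,i)$, that is, $X_j=j$ and $X_l=i$. If $X_{l'}\ne i$, then $X_{l'}=l'$ by the first point above, and (11) gives $i\in\{j,l'\}$, which is false. Hence $K_{c+f_j+f_{l'}}$ also has type $(j,i)$.

**Step 3: counting walls.** For $j\ne i$ and $3\le s\le N/2-k$, consider all the $K_b$ with $b\ge2$, $b_j=s$ and $b_i=2$. They are connected by the moves of Step 2, so if one of them has type $(j,i)$, they all do. We call this event the *wall* $(j,i,s)$. Its probability is $h/k$. When it occurs, every vertex $n\ge2$ satisfies
$$n_j=s-1\ \Longrightarrow\ X(n)=i,\tag{12}$$
$$n_j\ge s\text{ and }n_i=2\ \Longrightarrow\ X(n)=j.\tag{13}$$
Indeed, when $n_i=2$ and $n_j\in\{s-1,s\}$, this is the definition of the type. The other cases follow from (10).

Suppose that the walls $(j,i,s)$ and $(j',i',s')$ both occur. If $j\ne j'$, there is a vertex $n\ge2$ with $n_j=s-1$ and $n_{j'}=s'-1$, so $i=i'$ by (12). Since $k\ge4$, there is also a vertex $n\ge2$ with $n_j=s$, $n_{j'}=s'$ and $n_i=2$. This contradicts (13), so $j=j'$.

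If now $s<s'$, a vertex $n\ge2$ with $n_j=s'-1$ and $n_i=2$ has both the labels $j$ and $i'$, which is impossible. By symmetry $s=s'$, and then $i=i'$ by (12).

The walls are thus disjoint events, so that
$$1\ \ge\ k(k-1)\Big(\frac N2-k-2\Big)\frac hk=(k-1)(1-k\delta)\Big(\frac12-\frac{k+2}N\Big).$$
But $\delta<\delta_k$ means that $(k-1)(1-k\delta)>2$. This is a contradiction for large $N$. □

## 5 Extension to general surface tensions

For a general metric, the result of [15] bounds $\mathcal J^{**}/J$ by $2\max\sigma_{i,j}/\min_{i\ne j}\sigma_{i,j}$. The worst case in terms of $k$ alone is as follows.

**Theorem 5.1.** *There is an absolute constant $C$ such that, for every nonempty bounded open set $\Omega\subset\mathbb R^d$, $d\ge2$, and every $k\ge3$,*
$$\frac18\lfloor\log_8k\rfloor\ \le\ \sup_\sigma\,\sup_{\mathbf v}\frac{\mathcal J^{**}(\mathbf v)}{J(\mathbf v)}\ \le\ C\log k,$$
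*where $\sigma$ ranges over the metrics on $k$ labels.*

The upper bound transfers a known discrete rounding [12, 7, 9], which we recall for completeness. The new point is the lower bound in a prescribed domain. It combines the two-valued square root, used as a counterexample in [13], with a count over the scales of a diamond graph, as in [10].

*Proof of the upper bound.* By the theorem of Fakcharoenphol, Rao and Talwar [9], there is a random ultrametric $\tau\ge\sigma$ on the labels with $\mathbb E\,\tau_{i,j}\le C_0(\log k)\,\sigma_{i,j}$, where $C_0$ is absolute. Rounding up, we may assume that its nonzero values are powers of $2$.

Given $\tau$, its balls form a tree, whose leaves are the labels. For $a\in S$, descend from the root to a leaf $X_a$. At each ball $A$, choose a child $B$ by applying to the masses $a_B$ independent clocks attached to $A$. Then $X_a$ has law $a$. By (4), the descents of $a$ and $b$ separate at $A$ with probability at most $\sum_B|a_B-b_B|$. Hence $\mathbb E\,\sigma_{X_a,X_b}\le\mathbb E\,N_\tau(a-b)$, where
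$$N_\tau(z)=\sum_A\operatorname{diam}_\tau(A)\sum_{B\text{ child of }A}|z_B|.$$

Summing two geometric series gives $N_\tau(f_i-f_j)\le4\tau_{i,j}$. Since $\mathbb E\,N_\tau$ is a seminorm, it is at most $4C_0(\log k)\|\cdot\|$ on the vectors with zero sum. We conclude with Lemma 2.1 and the inequality $V\le J$. □

*Proof of the lower bound.* We may assume that $n=\lfloor\log_8k\rfloor\ge1$. Let $G_0$ be the loop, and obtain $G_j$ from $G_{j-1}$ by doubling each edge and subdividing each copy once. Then $G_n$ has $4^n$ edges of weight $2^{-n}$, and at most $4^n$ vertices.

For $1\le j\le n$, each of the $4^{j-1}$ edges of $G_{j-1}$ gives rise to a *cell of level $j$* in $G_n$. This cell has two branches, and every oriented path through a branch has $m_j=2^{n-j+1}$ edges. A uniformly chosen path through a branch uses each edge $e$ of that branch with probability $2^jw_e$. Hence a set of edges which meets all the paths through a branch has weight at least $2^{-j}$.

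Let $c_j(e)=1$ if $e$ lies in the first branch of its cell of level $j$, and $c_j(e)=0$ otherwise. There is a function $\vartheta_j$ on the vertices, with values in $\mathbb Z/m_j\mathbb Z$, such that $\vartheta_j(x')-\vartheta_j(x)=c_j(e)$ for each edge $e=(x,x')$. It vanishes on the second branches, and on the first branches it counts the steps from the start of the cell.

On $\prod_{j=1}^n\mathbb Z/2m_j\mathbb Z$, let $\sigma$ be the maximum of the cyclic distances between coordinates. For each vertex $x$, let $a^x$ be the uniform distribution on
$$F_x=\{\alpha\ :\ \alpha_j\equiv\vartheta_j(x)\ \ (\mathrm{mod}\ m_j)\ \text{ for all }j\}.$$
Each $F_x$ has $2^n$ elements, so their union has at most $8^n\le k$. We take this union as the set of labels, and extend the metric to additional unused labels if necessary. Since $F_{x'}=F_x+c(e)$ along each edge, $\|a^x-a^{x'}\|\le1$, and $0<L(G_n)\le2^n$.

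Consider any labeling with $X(x)\in F_x$ for all $x$. On an edge $e=(x,x')$, the quantity $X(x')_j-X(x)_j-c_j(e)$ is $0$ or $m_j$ modulo $2m_j$. In the second case we say that $e$ is *$j$-defective*, and then $\sigma_{X(x),X(x')}\ge m_j-1\ge m_j/2$. As the $m_j$ are distinct powers of $2$,
$$\sigma_{X(x),X(x')}\ge\frac14\sum_{j\,:\ e\text{ is }j\text{-defective}}m_j.$$

In a cell of level $j$, a path without $j$-defective edges changes the $j$th coordinate of the label by $m_j$ if it runs through the first branch, and by $0$ if it runs through the second. The two branches have the same ends, so one of them contains no such path. The $j$-defective edges of the cell therefore have weight at least $2^{-j}$. Summing over the cells and the levels,
$$\operatorname{Opt}(G_n)\ge\frac14\sum_{j=1}^nm_j\,4^{j-1}\,2^{-j}=\frac n8\,2^n\ge\frac n8\,L(G_n).$$
We conclude with Proposition 3.2. □

## A Arbitrary networks in dimension at least three

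If we are free to choose the domain and $d\ge3$, the network need not be series-parallel.

**Proposition A.1.** *Let $d\ge3$, let $G$ be a network on a simple graph with $L(G)>0$, and let $\gamma<\operatorname{Opt}(G)/L(G)$. There exist a bounded open set $\Omega\subset\mathbb R^d$ and $\mathbf v\in\mathcal S$, with values among the $a^x$, such that $\mathcal J^{**}(\mathbf v)>\gamma J(\mathbf v)$.*

*Proof.* Number the vertices $x=1,\dots,n$. Let $U_x$ be the product with $(0,1)^{d-3}$ of the interior of
$$\big([x-1,x]\times[0,n]\times[0,1]\big)\ \cup\ \big([0,n]\times[x-1,x]\times[-1,0]\big).$$
These sets are disjoint. Each is a connected union of three open boxes, so it satisfies the Sobolev–Poincaré inequality. For $x\ne x'$, the sets $U_x$ and $U_{x'}$ touch along the face
$$(x-1,x)\times(x'-1,x')\times\{0\}\times(0,1)^{d-3}.$$

For each edge $e=(x,x')$, choose in this face a relatively open ball $\Sigma_e$ with area $\varepsilon w_e$. Let $\Omega$ be the union of the $U_x$ and the $\Sigma_e$, and let $\mathbf v=a^x$ on $U_x$. Then $J(\mathbf v)=\varepsilon L(G)$.

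Let $P_x$ be uniform in $U_x$. Let $P_e^+$ be uniform in the cylinder of height one above $\Sigma_e$, which lies in $U_x$, and let $P_e^-\in U_{x'}$ be its mirror image across the face. The cylinders of different edges are disjoint, so for $\mathbf u\in\mathcal S^0$,
$$\varepsilon\sum_ew_e\,\mathbb E\|\mathbf u(P_e^+)-\mathbf u(P_e^-)\|\le\int_\Omega\|D_3\mathbf u\|\le\mathcal J(\mathbf u).$$

Next, compare $\mathbf u(P_e^+)$ and $\mathbf u(P_x)$ with the mean of $\mathbf u$ on $U_x$. The Hölder and Sobolev–Poincaré inequalities give
$$\mathbb E\|\mathbf u(P_e^+)-\mathbf u(P_x)\|\le C\varepsilon^{-(d-1)/d}\mathcal J(\mathbf u),$$
with $C$ independent of $\varepsilon$, and likewise for $P_e^-$ and $P_{x'}$. Thus (5) holds with $M=\varepsilon^{-1}(1+O(\varepsilon^{1/d}))$. Lemma 2.2 gives the result for small $\varepsilon$. □
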